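# The doubly nonnegative relaxation of graph matching is robustly exact after $\tilde O(n^{4/3})$ random edge flips

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Cheng, Dickinson, Lisser and Liu observed that the doubly nonnegative (DNN) relaxation closes the gap on small quadratic assignment problems. We prove a smoothed counterpart for large graph matching instances. Take an arbitrary graph on $n$ vertices and flip each pair independently with probability $p$, where $n^{-2/3}\log^C n\le p\le 1/2$ and $C$ is a large absolute constant. With high probability the resulting graph $G$ has the following property. If $H$ arises from $G$ by adversarially changing at most $pn/\log^C n$ pairs at each vertex and then relabelling, the DNN relaxation of matching $G$ to $H$ has a unique optimal solution, which has rank one and encodes the relabelling. The initial graph is unrestricted and need not be known. The tolerance is best possible up to the logarithmic factor, already for the empty initial graph. We also bound the recovery error and the relaxation gap for arbitrary $H$.

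**Keywords** Doubly nonnegative relaxation · Quadratic assignment problem · Exactness · Smoothed analysis · Robust graph isomorphism

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27 · 05C60

## 1 Introduction

### 1.1 Motivation and outline

Following Burer (2009), mixed-binary quadratic problems are often rewritten as completely positive problems and then relaxed to the doubly nonnegative (DNN) cone. For the quadratic assignment problem (QAP) the resulting bound goes back to Zhao et al. (1998); see also Povh and Rendl (2009). It is used in recent exact solvers (Hou et al. 2026). Bomze et al. (2018) found that it closes the gap on their test instances, of order at most 12, and considered it promising for larger ones. This raises the question of which large instances the relaxation solves.

Ling (2024) proved exactness under a condition that compares the noise with the smallest eigenvalue gap of one matrix and the alignment of its eigenvectors with the all-ones vector. Chen and Soh (2024) gave sufficient conditions in the form of linear inequalities. Simpler convex relaxations have been analysed for correlated random matrices (Fan et al. 2023; Massoulié et al. 2026). Special-purpose algorithms match random graphs under random noise of constant level (Mao et al. 2023), and Li (2024) allows Gaussian matrices to be corrupted on a principal submatrix of order $o(n/\log^{20}n)$. These probabilistic results all start from a fully random matrix.

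For arbitrary graphs, even high levels of the Lasserre hierarchy can fail (O'Donnell et al. 2014). An additive error $\epsilon n^2$ can be achieved in quasipolynomial time (Arora et al. 2002), and in polynomial time for bounded VC dimension (Dahan et al. 2026). Between these settings lies smoothed analysis (Spielman and Teng 2004). Gaudio et al. (2022) and Anastos et al. (2024) showed that a sparse random perturbation makes any graph easy for *exact* isomorphism testing; Anastos et al. need only $O(n)$ flips. Their results do not cover errors in the second graph.

We show that $\tilde O(n^{4/3})$ random flips make any graph easy for matching *with adversarial errors*, and that the DNN relaxation itself solves the problem. The adversary sees the perturbed graph and may change, up to a logarithmic factor, as many pairs at each vertex as the perturbation did. To our knowledge, no polynomial-time method was known to achieve this.

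The next subsections fix notation and state the results. Sect. 2 derives exactness from a growth condition that we call rigidity. Sect. 3 shows that a dense linear image of sparse noise excludes diffuse feasible points. Sect. 4 extracts such an image from any perturbed graph. Sect. 5 completes the proof of rigidity, and Sect. 6 concludes.

### 1.2 Notation and terminology

We write $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal N^n$ for the symmetric, the positive semidefinite (psd) and the symmetric nonnegative matrices of order $n$. The all-ones vector and matrix are $\mathbf 1$ and $J$. For a matrix $M$, we denote by $\|M\|$, $\|M\|_F$, $\|M\|_{\max}$ and $\|M\|_{\rm row}$ its spectral norm, Frobenius norm, largest absolute entry and largest Euclidean row norm. Scalar functions act on symmetric matrices through their eigenvalues.

Throughout, $L=\log n$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. In probabilistic statements, and in Sects. 3–5, $n$ exceeds an absolute constant.

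We use the matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1). If $Z$ is a sum of independent centred symmetric matrices of order $N$, each of norm at most $b$, and $\|\mathbb EZ^2\|\le v$, then
$$\mathbb P(\|Z\|\ge s)\le 2N\exp\Big(-\frac{s^2}{2v+2bs/3}\Big),\qquad \mathbb E\|Z\|\le\sqrt{2v\log 2N}+b\log 2N. \tag{1}$$
For $N=1$ the tail bound also holds for martingales, with $v$ bounding the sum of the conditional variances (Freedman 1975). Let $W\in\mathcal S^n$ have independent centred entries, bounded by 1 and of variance at most $q\ge L/n$. Then (1) gives
$$\mathbb P\big(\|W\|>L\sqrt{qn}\big)\le n^{-5}. \tag{2}$$

### 1.3 The relaxation and the main results

For $A,B\in\mathcal S^n$ we consider
$$\min\big\{\|A-PBP^\top\|_F^2 : P\text{ a permutation matrix}\big\}. \tag{P}$$
Up to scaling and an additive constant, this is the QAP with data $A$ and $-B$. For adjacency matrices its value is twice the edit distance.

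Let $\mathcal Y$ be the set of all $Y=(Y_{ik,jl})\in\mathcal S^{n^2}_+\cap\mathcal N^{n^2}$ such that the matrix $X$ given by $X_{ik}=Y_{ik,ik}$ is doubly stochastic and
$$\sum_kY_{ik,jl}=\sum_iY_{ik,jl}=X_{jl}. \tag{3}$$
By Bomze et al. (2017, Theorem 1 and Proposition 1), this is the common feasible set of the plain, merged and reduced DNN relaxations compared by Bomze et al. (2018). The usual border row is a sum of rows of $Y$ and is omitted.

For ordered pairs $e=(i,j)$ and $f=(k,l)$ put $Y^\circ_{ef}=Y_{ik,jl}$. By (3), the matrix $Y^\circ$ is doubly stochastic. The relaxation is
$$\min_{Y\in\mathcal Y}\ \Phi(Y),\qquad \Phi(Y)=\sum_{e,f}Y^\circ_{ef}(A_e-B_f)^2. \tag{DNN}$$
A permutation matrix $P$ gives the rank-one point $Y^P_{ik,jl}=P_{ik}P_{jl}$, with $\Phi(Y^P)=\|A-PBP^\top\|_F^2$. We *round* $Y$ to a permutation matrix $\hat P$ that maximizes $\langle\hat P,X\rangle$.

For a real or complex symmetric matrix $M$ define
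$$\mathcal E_Y(M)=\sum_{e,f}Y^\circ_{ef}|M_e-M_f|^2,\qquad d_i=1-X_{ii},\qquad d=d(Y)=\sum_id_i .$$
We call $A$ *$\gamma$-rigid* if $\mathcal E_Y(A)\ge\gamma\, d(Y)$ for all $Y\in\mathcal Y$. Restricted to the points $Y^P$, this is robust asymmetry in the sense of O'Donnell et al. (2014). Rigidity requires the relaxation to certify it.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $G_0$ be any graph on $n$ vertices and let $n^{-2/3}L^{C_0}\le p\le 1/2$. Obtain $G$ by flipping each pair of $G_0$ independently with probability $p$. With probability at least $1-1/n$, the adjacency matrix of $G$ is $\gamma$-rigid for $\gamma=pn/L^{C_0}$.*

**Theorem 2** *Let $A$ be $\gamma$-rigid with $\gamma>0$. Let $B\in\mathcal S^n$, let $P$ be a permutation matrix, and let $Y\in\mathcal Y$ have rounding $\hat P$. Then:*

1. *If $\|A-PBP^\top\|_{\rm row}^2\le\gamma/32$, then $\Phi(Y)\ge\Phi(Y^P)+\frac\gamma2(n-\langle P,X\rangle)$, and $Y^P$ is the unique optimal solution of (DNN).*
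2. *The matrices $\hat P$ and $P$ differ in at most $\frac4\gamma\big(\Phi(Y)+\Phi(Y^P)\big)$ rows.*
3. *We have $\|A-\hat PB\hat P^\top\|_F^2\le\big(1+4\|A\|_{\rm row}/\sqrt\gamma\big)^2\Phi(Y)$.*

Together these give the following.

**Corollary 1** *In the setting of Theorem 1, with probability at least $1-1/n$, the following hold simultaneously for all graphs $H$ on $n$ vertices.*

1. *If $H$ arises from $G$ by changing at most $\gamma/32$ pairs at each vertex and relabelling, then (DNN) has a unique optimal solution. It has rank one and encodes the relabelling.*
2. *If $H$ arises by changing $s$ pairs in total and relabelling, then rounding an optimal solution recovers the relabelling on all but $16s/\gamma$ vertices.*
3. *If $G$ has maximum degree $D$, then the value of (P) is at most $(1+4\sqrt{D/\gamma})^2$ times the value of (DNN).*

**Remark 1** If $G_0$ is empty, then with high probability all degrees of $G$ are at most $2pn$. Every relabelled copy of $G$ then differs from $G$ in at most $4pn$ pairs at each vertex. So no method can identify the relabelling at tolerance $4pn$.

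**Remark 2** The average of the points $Y^P$ is a relative interior point of $\mathcal Y$, with positive entries and positive eigenvalues at least $n^{-2}$. Hence a feasible $\epsilon$-optimal point can be computed in time polynomial in the input size and $\log(1/\epsilon)$ (Grötschel et al. 1988). In Theorem 2(1), any $\epsilon<\gamma/4$ gives $\hat P=P$.

## 2 Rigidity implies exactness

We first collect some properties of $\mathcal E_Y$. Its square root is a seminorm, and on $\mathcal S^n$ we write $\mathcal E_Y(\cdot,\cdot)$ for the associated bilinear form. Nonnegativity of $Y$ makes this form compatible with entrywise operations, while semidefiniteness makes it compatible with spectral ones. The same two structures underlie the study of exact DNN isomorphism by Mančinska et al. (2024).

**Lemma 1** *Let $Y\in\mathcal Y$.*

1. *If $U\in\mathcal S^n$ has eigenvalues $u_1,\dots,u_n$, there are weights $\pi_{ab}\ge0$ such that for all real functions $\varphi,\chi$,*
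$$\mathcal E_Y(\varphi(U),\chi(U))=\sum_{a,b}\pi_{ab}\big(\varphi(u_a)-\varphi(u_b)\big)\big(\chi(u_a)-\chi(u_b)\big).$$
2. *For $M\in\mathcal S^n$, both $\sum_{e\ne f}Y^\circ_{ef}M_e^2$ and $\sum_{e\ne f}Y^\circ_{ef}M_f^2$ are at most $2d\|M\|_{\rm row}^2$. Hence $\mathcal E_Y(M)\le 8d\|M\|_{\rm row}^2$. Moreover $\mathcal E_Y(M)\le4\|M\|_F^2$, also for complex $M$.*
3. *We have $\|Y\|_F^2\le n\|X\|_F^2$.*
4. *The compact convex set $\{Y^\circ:Y\in\mathcal Y\}$ contains $I$ and is closed under transposition and products. The linear map $Y^\circ\mapsto X$ respects both operations.*

*Proof* By (3) and nonnegativity,
$$Y_{ik,il}=0\quad(k\ne l),\qquad Y_{ik,jk}=0\quad(i\ne j). \tag{4}$$
Since $Y$ is psd, $Y_{ik,jl}=\sum_r(Q_r)_{ik}(Q_r)_{jl}$ for some real matrices $Q_r$. By (4), $\sum_rQ_rQ_r^\top=\sum_rQ_r^\top Q_r=I$. We treat the four parts in order.

1. Expanding both sides gives $\mathcal E_Y(M)=\sum_r\|MQ_r-Q_rM\|_F^2$. Polarize, and take $\pi_{ab}=\sum_r(v_a^\top Q_rv_b)^2$ for an orthonormal eigenbasis $(v_a)$ of $U$.
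2. For $e=(i,j)$ we have $\sum_{f\ne e}Y^\circ_{ef}\le d_i+d_j$ and $\sum_{f\ne e}Y^\circ_{fe}\le d_i+d_j$. This gives the first claim. The others follow from $|M_e-M_f|^2\le2|M_e|^2+2|M_f|^2$.
3. We have $Y_{ik,jl}\le X_{jl}$ and $\sum_{i,k}Y_{ik,jl}=nX_{jl}$.
4. Only products need an argument. The product of $Y^\circ$ and $Y'^\circ$ corresponds to
$$\sum_{a,b}Y_{ia,jb}Y'_{ak,bl}=\sum_{r,s}(Q_rQ'_s)_{ik}(Q_rQ'_s)_{jl},$$
which is nonnegative and psd. Its diagonal is $XX'$ by (4), and summing the left side over $k$ or $i$ gives (3). □

*Proof of Theorem 2* In parts 1 and 2 we relabel so that $P=I$, and put $E=B-A$.

1. By the Cauchy–Schwarz inequality and Lemma 1(2),
$$\Phi(Y)-\|E\|_F^2=\mathcal E_Y(A)-2\sum_{e\ne f}Y^\circ_{ef}(A_e-A_f)E_f\ \ge\ \mathcal E_Y(A)-\tfrac12\sqrt{\gamma d\,\mathcal E_Y(A)}\ \ge\ \tfrac{\gamma}{2}d .$$
If $d=0$, then $X=I$, and (3) forces $Y=Y^I$.

2. We have $\gamma d\le\mathcal E_Y(A)\le2\Phi(Y)+2\|E\|_F^2$. If $\hat P_{ik}=1$ with $k\ne i$, then $(1-X_{ii})+(1-X_{ik})\ge1$. So the number of such rows is at most $d+(n-\langle\hat P,X\rangle)\le2d$.

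3. Define $Y'\in\mathcal Y$ by $Y'^\circ=Y^\circ Y^{\circ\top}$. Then
$$\mathcal E_{Y'}(A)=\sum_f\sum_{e,e'}Y^\circ_{ef}Y^\circ_{e'f}(A_e-A_{e'})^2\le2\Phi(Y),$$
because each inner sum is twice a variance. Rigidity gives $n-\|X\|_F^2=d(Y')\le2\Phi(Y)/\gamma$. By Birkhoff's theorem, $\langle\hat P,X\rangle\ge\|X\|_F^2$. After relabelling so that $\hat P=I$, we thus have $d(Y)\le2\Phi(Y)/\gamma$. Now use $\|A-B\|_F\le\sqrt{\Phi(Y)}+\sqrt{\mathcal E_Y(A)}$ and Lemma 1(2). □

## 3 Linear images of sparse noise

We call $Y\in\mathcal Y$ *$\delta$-diffuse* if $Y^\circ$ is symmetric and psd and $\|X\|_F^2\le\delta n$. This section shows that a diffuse point cannot nearly preserve a matrix whose entries respond linearly to many independent flips.

Let $\mathcal I$ be the set of unordered pairs of distinct vertices. A *contraction* is a linear map $\mathcal H:\mathbb R^{\mathcal I}\to\mathcal S^n$ with $\|\mathcal Hx\|_F\le\|x\|$. Its *rows* $h_e$ are defined by $(\mathcal Hx)_e=\langle h_e,x\rangle$ and have norm at most 1. We begin with a norm bound.

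**Lemma 2** *Let $\mathcal H$ be a contraction. Let $\xi\in[-1,1]^{\mathcal I}$ have independent centred coordinates of variance at most $r$. Let $N_{ij}=N_{ji}$ be fixed symmetric matrices of a common order at most $n^2$. The matrix $Z$ with blocks $\langle h_{ij},\xi\rangle N_{ij}$ satisfies*
$$\mathbb E\|Z\|\le C\sqrt{rL}\,\max_j\Big\|\sum_iN_{ij}^2\Big\|^{1/2}+CL\max_{i,j}\|N_{ij}\|.$$

*Proof* Write $Z=\sum_a\xi_aZ_a$, where $Z_a$ has blocks $h_{ij,a}N_{ij}$. Since $\sum_{i,j}h_{ij,a}^2\le1$, we have $\|Z_a\|\le\max\|N_{ij}\|$. For fixed $i$, the rows $h_{i1},\dots,h_{in}$ form a matrix of norm at most 1. Hence for $x=(x_1,\dots,x_n)$,
$$\sum_a\|Z_ax\|^2=\sum_i\sum_a\Big\|\sum_jh_{ij,a}N_{ij}x_j\Big\|^2\le\sum_{i,j}\|N_{ij}x_j\|^2 .$$
The claim follows from (1). □

**Proposition 1** *Let $0<\varepsilon\le1/L$ and $\varepsilon^{-110}/n\le q\le\varepsilon^{110}$. Let $\mathcal G,\mathcal H$ be contractions whose rows satisfy*
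$$\sum_e\langle h_e,g_e\rangle\ge\varepsilon n^2,\qquad \max_e\|h_e\|_\infty\le\varepsilon^{110}\sqrt q .$$
*Let $F=F^0+\mathcal G\omega$, where $F^0\in\mathcal S^n$ is fixed and $\omega$ has independent Bernoulli$(q)$ coordinates. With probability at least $3/4$, every $\varepsilon^6$-diffuse $Y$ satisfies $\mathcal E_Y(F)\ge\varepsilon^{110}qn^2$.*

The proof builds an array that is large on pairs $(e,f)$ with $F_e\approx F_f$, but has a small inner product with every feasible point. Affinity arrays of this kind appear in spectral matching (Leordeanu and Hebert 2005), and the norm bound is akin to quantum expansion (Hastings 2007). Step 3 is a discrete integration by parts in the manner of Stein's method.

*Proof* Call $e$ *active* if $\langle h_e,g_e\rangle\ge\varepsilon/2$, and replace all other $h_e$ by zero. Then $\mathcal H$ is still a contraction. The numbers $\alpha_e=\langle h_e,g_e\rangle$ are nonnegative and sum to at least $\varepsilon n^2/2$. The matrix $\Gamma_{ef}=\langle h_e,g_f\rangle$ has norm at most 1, so $\|\Gamma\|_F\le n$. Put
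$$\rho=\varepsilon^{41}\sqrt q,\qquad \eta=\varepsilon^{88},\qquad \psi(x)=\exp\Big(-\frac{x^2}{2\rho^2}\Big)=\mathbb E_z\exp(\mathrm izx/\rho),$$
where $z$ is standard normal. Note that $\|h_e\|_\infty\le\varepsilon^{69}\rho$.

*Step 1: the test array.* Mark each nonzero coordinate of $\omega$ independently with probability $\eta$. Let $\omega'$ be the indicator of the marked coordinates, and put
$$\hat\omega=\omega-\omega',\qquad r=\frac{\eta q}{1-q+\eta q}\ge\eta q,\qquad \xi=\omega'-r(\mathbf 1-\hat\omega),\qquad \hat F=F^0+\mathcal G(\hat\omega+\eta q\mathbf 1).$$
Given $\hat\omega$, the coordinates of $\xi$ are independent and centred, bounded by 1, and of variance at most $r$. Define
$$T_{ef}=\psi(\hat F_e-\hat F_f)\sum_{a\ne b}h_{ea}h_{fb}\,\xi_a\xi_b,\qquad \bar T=\mathbb E[T\mid\omega],\qquad \|T\|_{\mathcal Y}=\max_{Y\in\mathcal Y}\Big|\sum_{e,f}Y^\circ_{ef}T_{ef}\Big| .$$

*Step 2: upper bound.* We show that
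$$\frac{\rho^2}{r^2}\,\mathbb E\|\bar T\|_{\mathcal Y}\le C\varepsilon^3n^2. \tag{5}$$

Let $e$ be active. All but at most $16/\varepsilon^2$ pairs $f$ satisfy $|\Gamma_{ef}|\le\varepsilon/4$. For such $f$, the vector $v=g_e-g_f$ has $\|v\|\le2$ and $\langle h_e,v\rangle\ge\varepsilon/4$. Its coordinates of modulus above $\varepsilon^{50}\rho$ contribute at most $4\varepsilon^{19}$ to this inner product. So the remaining coordinates have Euclidean norm at least $\varepsilon/8$.

The $\hat\omega_a$ are independent Bernoulli$((1-\eta)q)$ variables, and $|\mathbb E\exp(\mathrm ix\hat\omega_a)|\le\exp(-cqx^2)$ for $|x|\le1$. Therefore
$$\mathbb E\psi(\hat F_e-\hat F_f)\le\mathbb P(|z|>\varepsilon^{-50})+\mathbb E_z\exp(-cz^2\varepsilon^{-80})\le C\varepsilon^{40}.$$
Define the weights
$$w_k=\varepsilon^{20}+\sup_{x\in\mathbb R}\ \frac1n\sum_{l:\ (k,l)\text{ active}}\psi(x-\hat F_{kl})^2 .$$
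Since $\psi(x-u)^2\psi(x-u')^2\le\psi(u-u')$, we obtain $\mathbb E(w_k-\varepsilon^{20})^2\le C\varepsilon^{40}+16/(\varepsilon^2n)$. Thus $\mathbb Ew_k\le C\varepsilon^{20}$.

Now fix $\hat\omega$. For $\mathcal J\subseteq\mathcal I$ let $\xi^1$ and $\xi^2$ be the restrictions of $\xi$ to $\mathcal J$ and its complement, extended by zeros. Put
$$T^{\mathcal J}_{ef}=\psi(\hat F_e-\hat F_f)\langle h_e,\xi^1\rangle\langle h_f,\xi^2\rangle .$$
Then $T$ is four times the average of $T^{\mathcal J}$ over all $\mathcal J$. Fix $\mathcal J$ and define $M_e\in\mathcal S^n$ by
$$(M_e)_{kl}=\langle h_{kl},\xi^2\rangle\,\psi(\hat F_e-\hat F_{kl})/\sqrt{w_kw_l}.$$

Apply Lemma 2 with diagonal blocks $N_{kl}$, indexed by $e$. Their entries are $\psi(\hat F_e-\hat F_{kl})/\sqrt{w_kw_l}$ for active $(k,l)$ and zero otherwise. The resulting matrix is, up to reordering, the direct sum of the $M_e$. By the definition of the weights, $\|\sum_lN_{kl}^2\|\le n\varepsilon^{-20}$ and $\|N_{kl}\|\le\varepsilon^{-20}$. As $rn\ge L\varepsilon^{-20}$, we get
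$$\mathbb E\big[\max_e\|M_e\|\ \big|\ \hat\omega\big]\le C\varepsilon^{-10}\sqrt{rLn}.$$

Next fix $\xi^2$ and apply Lemma 2 to $\xi^1$ with $N_{ij}=M_{ij}$. After averaging over $\xi^2$, the matrix $Z_{ik,jl}=T^{\mathcal J}_{ef}/\sqrt{w_kw_l}$ satisfies $\mathbb E[\|Z\|\mid\hat\omega]\le C\varepsilon^{-10}rLn$.

For $Y\in\mathcal Y$, the matrix $(Y_{ik,jl}\sqrt{w_kw_l})$ is psd with trace $\sum_kw_k$. Hence $\|T^{\mathcal J}\|_{\mathcal Y}\le\|Z\|\sum_kw_k$. Jensen's inequality now gives $\mathbb E\|\bar T\|_{\mathcal Y}\le C\varepsilon^{10}rLn^2$. Since $\rho^2/r\le\varepsilon^{-6}$, this proves (5).

*Step 3: lower bound.* For given $e,f$ let $v=g_e-g_f$, and let $\tilde v$ be $v$ with all coordinates of modulus above $\rho$ set to zero. By (1), each fixed vector $x$ satisfies
$$|\langle x,\omega-q\mathbf 1\rangle|\le CL(\sqrt q\,\|x\|+\|x\|_\infty)$$
with probability at least $1-n^{-5}$. Thus, with probability $1-o(1)$, for all $e,f$ and $h\in\{h_e,h_f\}$,
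$$\begin{aligned}&|\langle h,\omega-q\mathbf 1\rangle|\le CL\sqrt q, &&\sum_a\omega_ah_a^2\le Cq,\\ &\Big|\sum_a(\omega_a-q)h_a\tilde v_a\Big|\le CL\rho\sqrt q, &&\sum_a\omega_a\min(\rho^2,v_a^2)\le Cq .\end{aligned}\tag{6}$$

Fix such an $\omega$. We have $\hat F_e-\hat F_f=F_e-F_f-\langle v,\omega'-\eta q\mathbf 1\rangle$, and the marks are independent. Therefore
$$\bar T_{ef}=\mathbb E_z\Big[\phi(z)\sum_{a\ne b}h_{ea}h_{fb}\,\mu_a\mu_b\Big], \tag{7}$$
where $\phi(z)=\mathbb E[\exp(\mathrm iz(\hat F_e-\hat F_f)/\rho)\mid\omega]$ and
$$\mu_a=\frac{\mathbb E[\xi_a\exp(-\mathrm izv_a\omega'_a/\rho)\mid\omega]}{\mathbb E[\exp(-\mathrm izv_a\omega'_a/\rho)\mid\omega]}.$$
If $\omega_a=0$ then $\xi_a=-r$, and if $\omega_a=1$ then $\xi_a=(1-r)\omega'_a$. Using $(1-r)\eta=(1-q)r/q$, we find
$$\mu_a=\frac rq\Big[\omega_a-q+(1-q)\,\omega_a\big(\zeta(zv_a/\rho)-1\big)\Big],\qquad \zeta(x)=\frac{\exp(-\mathrm ix)}{1-\eta+\eta\exp(-\mathrm ix)} .$$

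Here $|\zeta|\le2$ and $\zeta(x)=1-\mathrm i(1-\eta)x+O(x^2)$, so
$$\zeta(zv_a/\rho)-1=-\mathrm i(1-\eta)z\tilde v_a/\rho+O\big((1+z^2)\min(1,v_a^2/\rho^2)\big).$$
Also $|\langle h,v-\tilde v\rangle|\le4\|h\|_\infty/\rho$. Inserting (6), we get for $h\in\{h_e,h_f\}$
$$\frac\rho r\sum_ah_a\mu_a=-\mathrm iz\langle h,v\rangle+(1+z^2)\,O\Big(\frac{L\rho}{\sqrt q}+q+\eta+\frac{\|h\|_\infty}{\rho}\Big).$$
The error is $(1+z^2)O(\varepsilon^3)$. The terms $a=b$ omitted in (7) are negligible. Indeed $|\mu_a|\le r+2r\omega_a/q$, so (6) gives
$$\frac{\rho^2}{r^2}\sum_a|h_{ea}h_{fa}||\mu_a|^2\le C\rho^2/q\le C\varepsilon^3 .$$

Put $u_e=\mathbb E[|\hat F_e-F_e|\mid\omega]$. Then
$$\mathbb Eu_e\le\sqrt{\eta q}=\varepsilon^3\rho,\qquad |\phi(z)-1|\le|z|\,(|F_e-F_f|+u_e+u_f)/\rho .$$
Moreover $-\langle h_e,v\rangle\langle h_f,v\rangle=(\alpha_e-\Gamma_{ef})(\alpha_f-\Gamma_{fe})$. Hence (7) yields
$$\frac{\rho^2}{r^2}\bar T_{ef}\ge\alpha_e\alpha_f-C\Big(|\Gamma_{ef}|+|\Gamma_{fe}|+\frac{|F_e-F_f|+u_e+u_f}{\rho}+\varepsilon^3\Big). \tag{8}$$

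*Step 4: comparison.* By Markov's inequality, with probability at least $3/4$ we have (6) together with
$$\frac{\rho^2}{r^2}\|\bar T\|_{\mathcal Y}\le C\varepsilon^3n^2,\qquad \sum_eu_e\le C\varepsilon^3\rho n^2 .$$
Suppose that $Y$ is $\varepsilon^6$-diffuse and $\mathcal E_Y(F)<\varepsilon^{110}qn^2$. Multiply (8) by $Y^\circ_{ef}$ and sum.

Since $Y^\circ$ is psd and doubly stochastic, $Y^\circ\succeq J/n^2$. So the main term is at least $\varepsilon^2n^2/4$. By Lemma 1(3), the terms with $\Gamma$ contribute at most $2\|Y\|_F\|\Gamma\|_F\le2\varepsilon^3n^2$. Finally,
$$\sum_{e,f}Y^\circ_{ef}|F_e-F_f|/\rho\le n\sqrt{\mathcal E_Y(F)}/\rho\le\varepsilon^{14}n^2 .$$
We arrive at $\varepsilon^2/4\le C\varepsilon^3$, which is false for large $n$. □

## 4 Spreading the noise

From now on $A$ is the adjacency matrix of the graph $G$ in Theorem 1. Put
$$\Delta=pn,\quad \kappa=L^{-9},\quad \varepsilon=L^{-19},\quad \theta=\varepsilon^{111},\quad \tau^2=\frac1{\theta^7\Delta},\quad y_0=\lceil\sqrt\Delta\,\rceil,$$
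and define $C_0$ by $L^{-C_0}=\theta^{11}$. The lower bound on $p$ gives
$$\tau^2\le\theta^9\sqrt p. \tag{9}$$
This is where the exponent $2/3$ enters.

For $M\in\mathcal S^n$ and $y>0$ let $V_y(M)=y(M-\mathrm iyI)^{-1}$. This matrix is complex symmetric and has norm at most 1. By the resolvent identity, $V_y$ is $1/y$-Lipschitz in both the spectral and the Frobenius norm.

To first order, a perturbation $W$ of $M$ changes $yV$ by $-VWV$. This spreads each flip over many entries if $V$ correlates with a matrix having small entries. We measure this correlation by
$$\nu(V)=\frac1n\max\big\{|\operatorname{trace}(VU)|:U\in\mathcal S^n,\ \|U\|\le1,\ \|U\|_{\max}\le\tau\big\}.$$
Clearly $|\nu(V)-\nu(V')|\le\|V-V'\|_F/\sqrt n\le\|V-V'\|$.

We do not know that $\nu(V_y(A))$ is large for some $y$, so we first subtract a sparse matrix. It comes from a convex problem resembling the dual of robust principal component analysis (Candès et al. 2011; Chandrasekaran et al. 2011). Let $U_y$ be the minimizer of
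$$\min\big\{-y\operatorname{trace}(\log\cos U)-\langle A,U\rangle:\ U\in\mathcal S^n,\ \|U\|<\pi/2,\ \|U\|_{\max}\le\tau\big\}.$$
It exists and is unique, because the objective is strictly convex and tends to infinity as $\|U\|\to\pi/2$. Put $S_y=A-y\tan U_y$. The next lemma is deterministic.

**Lemma 3** *The matrices $S_y$ have the following properties.*

1. *$S_y$ has at most $3n/\tau^2$ nonzero entries, each of modulus at most $n^2$.*
2. *$\mathcal E_Y\big(yV_y(A-S_y)\big)\le\mathcal E_Y(A)$ for all $Y\in\mathcal Y$.*
3. *If $\|V_{y_0}(A-S_{y_0})-\mathrm iI\|_F^2\ge n/L^3$, then $\nu(V_y(A-S_y))\ge3\kappa$ for some integer $y\in[y_0,n]$.*

*Proof* Write $U=U_y$, $S=S_y$ and $V=V_y(A-S)$. By optimality, $S_e$ lies in the normal cone of $[-\tau,\tau]$ at $U_e$, for every $e$. Moreover
$$V=(\tan U-\mathrm iI)^{-1}=\tfrac12\sin2U+\mathrm i\cos^2U. \tag{10}$$

1. If $S_e\ne0$ then $|U_e|=\tau$, while $\|U\|_F^2\le3n$. Also $\tau\sum_e|S_e|=\langle S,U\rangle\le\langle A,U\rangle\le\tau n^2$.

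2. Normal cones are monotone, so $(S_e-S_f)(U_e-U_f)\ge0$. Since $Y$ is nonnegative, $\mathcal E_Y(S,U)\ge0$. Lemma 1(1) gives $\mathcal E_Y(\tan U,U)\ge\mathcal E_Y(U)$. Thus
$$y\,\mathcal E_Y(U)\le\mathcal E_Y(A,U)\le\sqrt{\mathcal E_Y(A)\,\mathcal E_Y(U)} .$$
The scalar function in (10) has a derivative of modulus 1. Applying Lemma 1(1) to its real and imaginary parts gives $\mathcal E_Y(yV)\le y^2\mathcal E_Y(U)\le\mathcal E_Y(A)$.

3. We first show that $U_y$ varies slowly with $y$. For $u,u'\in(-\pi/2,\pi/2)$ and $h>0$,
$$\big(\tan u-(1+h)\tan u'\big)(u-u')\ge\tfrac12(u-u')^2-2h^2. \tag{11}$$
To see this, let $x=|\tan u'|$ and $u''=\arctan((1+h)\tan u')$. Then $|u''-u'|\le hx/(1+x^2)\le h/2$. If $u$ lies between $u'$ and $u''$, the left side of (11) is at least $-h^2$, and $(u-u')^2\le h^2/4$. Otherwise the left side is at least $|u-u''||u-u'|\ge\frac12(u-u')^2-h^2/8$.

Monotonicity gives $\langle S_y-S_{y+1},U_y-U_{y+1}\rangle\ge0$. With $h=1/y$ this reads
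$$\big\langle\tan U_y-(1+h)\tan U_{y+1},\ U_y-U_{y+1}\big\rangle\le0 .$$
Evaluate this inner product using an eigenbasis of $U_y$ on the left and one of $U_{y+1}$ on the right. The squared overlaps of the two bases form a doubly stochastic matrix, so (11) yields $\|U_y-U_{y+1}\|_F\le2\sqrt n/y$.

Let $k(y)=\operatorname{trace}\sin^2U_y$, which equals $\|V-\mathrm iI\|_F^2$ by (10). We have $|\sin^2u-\sin^2u'|\le|\sin2u||u-u'|+(u-u')^2$. The same expansion therefore gives
$$k(y)-k(y+1)\le\frac{2\sqrt n}{y}\|\sin2U_y\|_F+\frac{4n}{y^2}.$$
Also $k(n)\le\|U_n\|_F^2\le1$, since $y\|U_y\|_F^2\le\langle A,U_y\rangle\le n\|U_y\|_F$.

Sum over $y_0\le y<n$ and use $k(y_0)\ge n/L^3$ and $y_0\ge n^{1/6}$. We find an integer $y$ with $\|\sin2U_y\|_F\ge\sqrt n/(4L^4)$. Test $\nu$ with $U_y/2$ and use $u\sin2u\ge\frac12\sin^22u$ to obtain
$$\nu(V)\ge\frac{\|\sin2U_y\|_F^2}{8n}\ge\frac1{128L^8}\ge3\kappa.\qquad□$$

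The pair $(y,S_y)$ depends on the noise. We first analyse a fixed pair and then remove this dependence by a union bound.

**Lemma 4** *Fix $S\in\mathcal S^n$ and $y\ge y_0$, and let $V=V_y(A-S)$. With probability at least $1/2$ both of the following hold.*

1. *If $y=y_0$, then $\|V-\mathrm iI\|_F^2\ge4n/L^3$.*
2. *If $\nu(V)\ge2\kappa$, then every $\theta$-diffuse $Y$ satisfies $\mathcal E_Y(yV)\ge\theta^2n\Delta$.*

*Proof* We show that the first statement fails with probability $o(1)$ and the second with probability at most $1/4+o(1)$.

1. We have $\|V-\mathrm iI\|_F^2=\sum\lambda^2/(\lambda^2+y^2)$, summed over the eigenvalues of $A-S$. Suppose that the statement fails. Splitting the spectrum at $|\lambda|=y_0$ writes $A-S$ as a matrix of rank $O(n/L^3)$ plus one of squared Frobenius norm $O(n\Delta/L^3)$.

If it also fails for an independent copy $A'$, then $A-A'$ has a decomposition of the same kind. Hence
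$$\|A-A'\|_F^2\le CnL^{-3}\big(\|A-A'\|^2+\Delta\big).$$
But with probability $1-o(1)$ we have $\|A-A'\|\le2L\sqrt\Delta$ by (2), and $\|A-A'\|_F^2\ge n\Delta/2$ by (1). These bounds are incompatible. So the square of the failure probability is $o(1)$.

2. Let $q=\theta p$. Generate the flips in two independent rounds, with probabilities $(p-q)/(1-2q)$ and $q$. Condition on the first round and let $\omega$ describe the second.

For $a=\{i,j\}$ let $E_a$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. For suitable fixed signs $s_a$, the isometry $\mathcal Dx=2^{-1/2}\sum_as_ax_aE_a$ satisfies
$$A=A_0+W,\qquad W=\sqrt2\,\mathcal D(\omega-q\mathbf 1),$$
where $A_0$ is the conditional mean of $A$. Put $V_0=V_y(A_0-S)$. By (2), with probability $1-o(1)$ we have $\|W\|\le L\sqrt{qn}$. On this event $\|V-V_0\|\le L\sqrt\theta<\kappa$, and
$$yV=yV_0-V_0WV_0+y^{-1}V_0WV_0WV, \tag{12}$$
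where the last term has Frobenius norm at most $L^2\sqrt{\theta q}\,n$.

If $\nu(V_0)<\kappa$, then $\nu(V)<2\kappa$ and there is nothing to prove. Otherwise let $U$ attain $\nu(V_0)$, put $Q=UV_0$, and define
$$\mathcal Hx=U(\mathcal Dx)U,\qquad \mathcal Gx=\operatorname{Re}\big(\vartheta\,V_0(\mathcal Dx)V_0\big),$$
with a complex number $\vartheta$ of modulus 1. Both maps are contractions. By (9), $\|h_e\|_\infty\le\sqrt2\tau^2\le\varepsilon^{110}\sqrt q$. Further,
$$\sum_e\langle h_e,g_e\rangle=\operatorname{Re}\Big(\frac\vartheta2\sum_a\operatorname{trace}(E_aQE_aQ^\top)\Big)=\operatorname{Re}\Big(\vartheta\sum_{i<j}(Q_{ii}Q_{jj}+Q_{ij}Q_{ji})\Big).$$
The last sum differs from $\frac12(\operatorname{trace}Q)^2$ by at most $\|Q\|_F^2\le n$. A suitable $\vartheta$ therefore makes the expression at least $\kappa^2n^2/2-n\ge\varepsilon n^2$.

Proposition 1 now applies to $F=-2^{-1/2}\operatorname{Re}\big(\vartheta(yV_0-V_0WV_0)\big)$. On its event, (12) and Lemma 1(2) give, for every $\theta$-diffuse $Y$,
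$$\sqrt{\mathcal E_Y(yV)}\ge\big(\varepsilon^{55}-2L^2\sqrt\theta\big)\sqrt q\,n\ge\sqrt{\theta q}\,n=\theta\sqrt{n\Delta}.\qquad□$$

**Proposition 2** *With probability at least $1-n^{-2}$, every $\theta$-diffuse $Y$ satisfies $\mathcal E_Y(A)\ge\theta^3n\Delta$.*

*Proof* Let $\mathcal A_{y,S}$ be the set of adjacency matrices satisfying both statements of Lemma 4. Let $\delta_{y,S}$ be the least number of pairs that must be flipped to move $A$ into this set.

One flip changes $\delta_{y,S}$ by at most 1. So the increments of its Doob martingale are bounded by 1 and have conditional variance at most $p$. Its variance is thus at most $n\Delta/2$. It vanishes with probability at least $1/2$, so its mean is at most $\sqrt{n\Delta}$. Freedman's inequality gives
$$\mathbb P\big(\delta_{y,S}>\theta^3n\Delta\big)\le2\exp(-\theta^6n\Delta/8).$$

Consider all integers $y\in[y_0,n]$ and all integer matrices $S\in\mathcal S^n$ with at most $3n/\tau^2=3\theta^7n\Delta$ nonzero entries, each of modulus at most $n^2$. There are at most $\exp(CL\theta^7n\Delta)$ such pairs. With probability at least $1-n^{-2}$, all of them have $\delta_{y,S}\le\theta^3n\Delta$. Assume this.

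For an integer $y\in[y_0,n]$, round the entries of $S_y$ to nearest integers, obtaining a symmetric matrix $S$. By Lemma 3(1), the pair $(y,S)$ is among those considered. Choose a nearest $A^*\in\mathcal A_{y,S}$ to $A$, and put $V=V_y(A-S_y)$ and $V^*=V_y(A^*-S)$. Then
$$y\|V-V^*\|_F\le\|A-A^*\|_F+\|S_y-S\|_F\le2\theta^{3/2}\sqrt{n\Delta}. \tag{13}$$
In particular, $\|V-V^*\|_F\le2\theta^{3/2}\sqrt n$.

For $y=y_0$, this and Lemma 4(1) verify the hypothesis of Lemma 3(3). So some $y$ has $\nu(V)\ge3\kappa$, and hence $\nu(V^*)\ge2\kappa$. For this $y$ and any $\theta$-diffuse $Y$, Lemma 3(2), Lemma 4(2) and (13) give
$$\sqrt{\mathcal E_Y(A)}\ge\sqrt{\mathcal E_Y(yV)}\ge(\theta-4\theta^{3/2})\sqrt{n\Delta}\ge\sqrt{\theta^3n\Delta}.\qquad□$$

## 5 From small clusters to single vertices

Proposition 2 only excludes diffuse points. We now show that any point violating rigidity would nearly preserve many small sets of vertices, and that the random flips rule this out. Put $m=2\lceil\theta^4n\rceil$.

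The first lemma is a heat-kernel version of Cheeger rounding, in the spirit of Arora et al. (2015).

**Lemma 5** *Let $X$ be symmetric and doubly stochastic with $d=n-\operatorname{trace}X>0$. Let $t=n/(\theta^8d)$ and $X_t=\exp(-t(I-X))$. If $\|X_t\|_F^2>\theta n$, then there are $m$ disjoint nonempty sets $K$ with*
$$\operatorname{cut}(K):=\sum_{i\in K,\,l\notin K}X_{il}\le\theta d/n .$$

*Proof* The matrix $X_t$ is doubly stochastic, so at least $\theta n/2$ of its columns contain an entry of size at least $\theta/2$. Let $N_j=\{i:(X_t)_{ij}\ge\theta/4\}$. Each $N_j$ has at most $4/\theta$ elements, and each vertex lies in at most $4/\theta$ of these sets.

Consequently $\sum_j\sum_{i\in N_j}d_i\le4d/\theta$. At least $\theta n/4$ of the above columns therefore satisfy $\sum_{i\in N_j}d_i\le16d/(\theta^2n)$. Each $N_j$ meets at most $16/\theta^2$ of the sets. So we can choose $m\le\theta^3n/64$ of these columns with disjoint $N_j$.

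Let $v$ be a chosen column, with index $j$. Then
$$\sum_{i,l}X_{il}(v_i-v_l)^2=2v^\top(I-X)v\le2\max_{x\ge0}\,x\exp(-2tx)\le1/t .$$
For $s$ uniform in $[\theta/4,\theta/2]$, the set $K=\{i:v_i\ge s\}$ is a nonempty subset of $N_j$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{cut}(K)\le\frac4\theta\sum_{i\in N_j}\sum_{l\ne i}X_{il}|v_i-v_l|\le\frac4\theta\sqrt{\frac{16d}{\theta^2nt}}=\frac{16\theta^2d}n .$$
Some value of $s$ therefore gives the required set. □

Let $R$ be the symmetric 0/1 matrix recording the flips. For a nonempty vertex set $K$ put $j_K=\min K$ and $A_i(K)=\sum_{j\in K}A_{ij}$. For a family $\mathcal K$ of disjoint nonempty sets define
$$\sigma_{ik}(\mathcal K)=\sum_{K\in\mathcal K}(p+R_{ij_K})\,\mathbb 1\big[A_i(K)\ne A_k(K)\big].$$

**Lemma 6** *With probability at least $1-n^{-2}$ the following hold.*

1. *$\|R-pJ\|\le2L\sqrt\Delta$, and all column sums of $R$ are at most $2\Delta$.*
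2. *For the family of all singletons, $\sigma_{ik}\ge\Delta/8$ whenever $i\ne k$.*
3. *For every family $\mathcal K$ of $m$ disjoint nonempty sets, fewer than $2m$ vertices $i$ satisfy $\min_{k\ne i}\sigma_{ik}(\mathcal K)<pm/8$.*

*Proof* Part 1 follows from (1) and (2). For the other parts, fix a vertex set $\Lambda$, a map $k$ from $\Lambda$ to its complement, and a family $\mathcal K'$ of disjoint nonempty sets avoiding $\Lambda$. Condition on all flips except $R_{ij_K}$ with $i\in\Lambda$ and $K\in\mathcal K'$.

The term of $\sum_{i\in\Lambda}\sigma_{ik(i)}(\mathcal K')$ indexed by $(i,K)$ then depends only on $R_{ij_K}$. These terms are independent and lie in $[0,2]$. For at least one value of $R_{ij_K}$ the indicator equals 1, so each term has mean at least $p/2$. The Chernoff bound gives
$$\mathbb P\Big(\sum_{i\in\Lambda}\sigma_{ik(i)}(\mathcal K')<\frac p4|\Lambda||\mathcal K'|\Big)\le\exp\big(-cp|\Lambda||\mathcal K'|\big). \tag{14}$$
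Taking $\Lambda=\{i\}$ and the $n-1$ other singletons proves part 2.

Suppose part 3 fails, and choose a witness $k(i)$ for each of $2m$ offending vertices. A random bipartition shows that some set $\Lambda$ of $m/2$ of them contains none of its own witnesses. Some subfamily $\mathcal K'\subseteq\mathcal K$ of size $m/2$ avoids $\Lambda$. The event in (14) then occurs. There are at most $(n+1)^{2n}$ choices of $(\Lambda,k,\mathcal K')$, while $pm^2\ge\theta^8n\Delta\gg nL$. A union bound finishes the proof. □

We can now prove the main theorem.

*Proof of Theorem 1* Assume the conclusions of Proposition 2 and Lemma 6, and recall that $\gamma=\theta^{11}\Delta$. Suppose that some $Y\in\mathcal Y$ has $\mathcal E_Y(A)<\gamma d$, so that $d>0$. Replacing $Y^\circ$ by its symmetric part changes neither side, so we assume that $Y^\circ$ and $X$ are symmetric.

*Step 1: finding clusters.* Let $t=n/(\theta^8d)$. By Lemma 1(4), the psd matrix $Y_t^\circ=\exp(-t(I-Y^\circ))$ defines a point $Y_t\in\mathcal Y$ with associated matrix $X_t$. Now $\mathcal E_Y$ is the quadratic form of $2(I-Y^\circ)$, and $I-Y_t^\circ\preceq t(I-Y^\circ)$. Thus
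$$\mathcal E_{Y_t}(A)\le t\,\mathcal E_Y(A)<\theta^3n\Delta .$$
By Proposition 2, $\|X_t\|_F^2>\theta n$. Let $\mathcal K$ be the family given by Lemma 5.

*Step 2: few vertices carry most of $d$.* By (3),
$$X_{ik}\big(A_i(K)-A_k(K)\big)=\sum_{j,l}Y_{ik,jl}\big(A_{ij}\mathbb 1_K(j)-A_{kl}\mathbb 1_K(l)\big).$$
Since $A$ has 0/1 entries, it follows that
$$X_{ik}\,\mathbb 1[A_i(K)\ne A_k(K)]\le\sum_{j,l}Y_{ik,jl}\Big(\mathbb 1_K(j)(A_{ij}-A_{kl})^2+|\mathbb 1_K(j)-\mathbb 1_K(l)|\Big).$$
Multiply by $p+R_{ij_K}\le2$ and sum over $i\ne k$ and $K\in\mathcal K$. Using (3) and Lemma 6(1), we get
$$\sum_{i\ne k}X_{ik}\sigma_{ik}(\mathcal K)\le2\mathcal E_Y(A)+6\Delta\sum_{K\in\mathcal K}\operatorname{cut}(K)\le8\theta pm\,d .$$
By Lemma 6(3), the $d_i$ outside a set of fewer than $2m$ vertices sum to at most $64\theta d$. Hence
$$\sum_i\sqrt{d_i}\le8\sqrt{\theta nd}+\sqrt{2md}\le9\sqrt{\theta nd}. \tag{17}$$

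*Step 3: contradiction.* The matrix $Z_{ij}=\sum_{k\ne i}\sum_{l\ne j}Y_{ik,jl}$ is psd, and $Z_{ii}=d_i$ by (4). So it has trace $d$, and (17) gives $\langle J,Z\rangle\le81\theta nd$. By (3),
$$X_{ik}\,\mathbb 1[A_{ij}\ne A_{kj}]\le Y_{ik,jj}(A_{ij}-A_{kj})^2+\sum_{l\ne j}Y_{ik,jl}.$$
Multiply by $p+R_{ij}$ and sum over $j$ and $i\ne k$. Parts 1 and 2 of Lemma 6 yield
$$\frac{\Delta d}8\le2\mathcal E_Y(A)+2p\langle J,Z\rangle+\langle R-pJ,Z\rangle\le\Big(2\theta^{11}+162\theta+\frac{2L}{\sqrt\Delta}\Big)\Delta d .$$
This is false for large $n$, so $A$ is $\gamma$-rigid. □

## 6 Conclusion and outlook

After $\tilde O(n^{4/3})$ random flips of an arbitrary graph, the DNN relaxation is, with high probability, exact on a whole neighbourhood of the perturbed graph. The radius of this neighbourhood is optimal up to a logarithmic factor. This gives an asymptotic counterpart to the exactness observed by Bomze et al. (2018), valid for all of their equivalent formulations.

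The result does not cover their small weighted instances. The exponent $C_0$ produced by our proof exceeds $10^4$, and we have not tried to reduce it. Two questions remain open: whether the logarithmic loss can be removed, and whether Theorem 1 extends down to $p=n^{-1}\operatorname{polylog}n$. Our argument stops at $n^{-2/3}$ because it spreads each flip over about $(pn)^2$ entries, while Proposition 1 needs this number to exceed $1/p$.

## References

Anastos M, Kwan M, Moore B (2024) Smoothed analysis for graph isomorphism. arXiv:2410.06095

Arora S, Barak B, Steurer D (2015) Subexponential algorithms for unique games and related problems. J ACM 62(5):42

Arora S, Frieze A, Kaplan H (2002) A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. Math Program 92:1–36

Bomze IM, Cheng J, Dickinson PJC, Lisser A (2017) A fresh CP look at mixed-binary QPs: new formulations and relaxations. Math Program 166:159–184

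Bomze IM, Cheng J, Dickinson PJC, Lisser A, Liu J (2018) Notoriously hard (mixed-)binary QPs: empirical evidence on new completely positive approaches. Comput Manag Sci. https://doi.org/10.1007/s10287-018-0337-6

Burer S (2009) On the copositive representation of binary and continuous nonconvex quadratic programs. Math Program 120:479–495

Candès EJ, Li X, Ma Y, Wright J (2011) Robust principal component analysis? J ACM 58(3):11

Chandrasekaran V, Sanghavi S, Parrilo PA, Willsky AS (2011) Rank-sparsity incoherence for matrix decomposition. SIAM J Optim 21:572–596

Chen J, Soh YS (2024) Exactness conditions for semidefinite relaxations of the quadratic assignment problem. arXiv:2409.08802

Dahan A, Grohe M, Neuen D, Novotný T (2026) Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584

Fan Z, Mao C, Wu Y, Xu J (2023) Spectral graph matching and regularized quadratic relaxations I, II. Found Comput Math 23

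Freedman DA (1975) On tail probabilities for martingales. Ann Probab 3:100–118

Gaudio J, Rácz MZ, Sridhar A (2022) Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Hastings MB (2007) Random unitaries give quantum expanders. Phys Rev A 76:032315

Hou D, Nguyen TPD, Toh KC (2026) QUADS: an SDP-based branch-and-bound solver for the quadratic assignment problem. arXiv:2611.37131

Leordeanu M, Hebert M (2005) A spectral technique for correspondence problems using pairwise constraints. In: Proceedings of ICCV 2005

Li Z (2024) Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457

Ling S (2024) On the exactness of SDP relaxation for quadratic assignment problem. arXiv:2408.05942

Mančinska L, Roberson DE, Varvitsiotis A (2024) Graph isomorphism: physical resources, optimization models, and algebraic characterizations. Math Program 205:617–660

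Mao C, Rudelson M, Tikhomirov K (2023) Exact matching of random graphs with constant correlation. Probab Theory Relat Fields 186:327–389

Massoulié L, Varma SM, Vassaux L, Waldspurger I (2026) Phase transition in convex relaxations for graph alignment. arXiv:2606.15581

O'Donnell R, Wright J, Wu C, Zhou Y (2014) Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. arXiv:1401.2436

Povh J, Rendl F (2009) Copositive and semidefinite relaxations of the quadratic assignment problem. Discrete Optim 6:231–241

Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J ACM 51:385–463

Tropp JA (2015) An introduction to matrix concentration inequalities. Found Trends Mach Learn 8:1–230

Zhao Q, Karisch SE, Rendl F, Wolkowicz H (1998) Semidefinite programming relaxations for the quadratic assignment problem. J Comb Optim 2:71–109
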